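# A short proof of weak convergence of Dong's extended splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong's extended splitting method finds a zero of the sum of a cocoercive operator, a maximal monotone operator and a linearly composed maximal monotone operator in real Hilbert spaces. Its iterates converge weakly whenever a solution exists and his conditions on the scaling factors and relative errors hold. We give a short proof of this theorem under the same assumptions. One inequality, which compares the steps taken from two arbitrary points, shows both that the iterates are Fejér monotone and that their weak cluster points are solutions. No theorem on maximality of sums or closedness of graphs is needed. Maximality is used only for the existence of the two resolvents that define the method.

**Keywords** Monotone inclusions · Projective splitting · Relative errors · Weak convergence

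**Mathematics Subject Classification** 47H05 · 65K15

## 1 Introduction

Let $\mathcal H$ and $\mathcal G$ be real Hilbert spaces. We study the inclusion

$$0\in C(x)+A(x)+Q^*B(Qx-q). \tag{1}$$

Here $A:\mathcal H\rightrightarrows\mathcal H$ and $B:\mathcal G\rightrightarrows\mathcal G$ are maximal monotone, $C:\mathcal H\to\mathcal H$ is $c$-cocoercive with $c>0$, $Q:\mathcal H\to\mathcal G$ is bounded and linear, and $q\in\mathcal G$. These assumptions stand throughout.

For $0\in A(x)+B(x)$, Eckstein and Svaiter [2] introduced projective splitting. Each iteration evaluates one resolvent of each operator, builds a hyperplane that separates the primal-dual iterate from the solutions, and takes a relaxed projection onto it. Relative errors, in the spirit of [3], were admitted in [4], and linear compositions were treated in [5]. Dong [1] extended the method of [2] to (1), with relative errors and one evaluation of $C$ per iteration, and proved its weak convergence [1, Theorem 4.1]. General frameworks for methods of this kind were developed in [6–8] and, with relative errors, in [9].

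The proof in [1] has two stages, as do the closest general proofs [6, 9]. The first compares an iterate with a solution and obtains Fejér monotonicity. The second identifies the weak cluster points by different means. One shows that a sum of operators is maximal monotone, converts the computed points into points of its graph, and passes to the limit by weak-strong closedness of that graph.

Our observation is that the second stage needs no tools of its own. The calculation of the first stage, at no extra length, compares the steps taken from *any* two points. Taking a solution as the second point gives Fejér monotonicity. Taking a weak cluster point shows that the step from it is zero, so that it is a solution. We have not seen this argument used for Dong's method or for the frameworks just cited. Its classical antecedents are credited in Sect. 5.

Section 2 fixes terminology and Sect. 3 recalls the method. The proof occupies Sect. 4. Section 5 compares it with earlier proofs, and Sect. 6 concludes.

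## 2 Preliminary results

Products of Hilbert spaces carry the usual inner product, and $\rightharpoonup$ denotes weak convergence. A weak cluster point of a sequence is the weak limit of a subsequence. Every bounded sequence has one, and it converges weakly if it has only one.

**Definition 2.1** An operator $T:\mathcal H\rightrightarrows\mathcal H$ is *monotone* if $\langle x-x',p-p'\rangle\ge0$ whenever $p\in T(x)$ and $p'\in T(x')$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

**Definition 2.2** An operator $C:\mathcal H\to\mathcal H$ is *$c$-cocoercive* (equivalently, $C^{-1}$ is $c$-strongly monotone) if

$$\langle x-x',C(x)-C(x')\rangle\ge c\|C(x)-C(x')\|^2\qquad\text{for all }x,x'\in\mathcal H.$$

We quote only one result on monotone operators, and it is already needed to define the method.

**Lemma 2.1** (Minty [10]) *If $T$ is maximal monotone on a real Hilbert space and $\lambda>0$, then for every $r$ there is a unique $y$ with $r\in\lambda y+T(y)$.*

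The Kuhn–Tucker set of (1) is

$$Z:=\{(x,u)\in\mathcal H\times\mathcal G:\ -C(x)-Q^*u\in A(x),\ \ u\in B(Qx-q)\}.$$

By definition, $x$ solves (1) if and only if $(x,u)\in Z$ for some $u$.

## 3 The splitting method

The following is [1, Algorithm 3.1].

**Algorithm 3.1**

*Step 0.* Fix $x^0\in\mathcal H$, $u^0\in\mathcal G$, $t\in\mathbb R$, $\theta\in(0,2)$, $\sigma_1,\sigma_2\in[0,1)$, and scaling factors $\alpha,\beta$ with

$$\alpha':=\alpha-\frac1{4c}-\sigma_1>0,\qquad \beta':=\beta-\sigma_2>0,\qquad 4\alpha'\beta'>t^2\beta^2\|Q\|^2. \tag{2}$$

Repeat Steps 1 and 2 for $k=0,1,\dots$

*Step 1.* Find $y^k,\xi^k\in\mathcal H$ and $v^k,\eta^k\in\mathcal G$ such that

$$\begin{aligned}
(\alpha I+A)(y^k)&\ni\alpha x^k-C(x^k)-Q^*u^k+\xi^k, &\quad \|\xi^k\|&\le\sigma_1\|a^k\|,\\
(\beta I+B)(v^k)&\ni\beta(Q\hat y^k-q)+u^k+\eta^k, &\quad \|\eta^k\|&\le\sigma_2\|b^k\|,
\end{aligned}$$

where $\hat y^k:=(1-t)x^k+ty^k$, $a^k:=x^k-y^k$ and $b^k:=Qx^k-q-v^k$.

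*Step 2.* Put

$$\begin{aligned}
d^k&:=\alpha a^k+\xi^k+\beta Q^*(Q\hat y^k-q-v^k)+Q^*\eta^k,\\
t_{1,k}&:=\Big(\alpha-\frac1{4c}\Big)\|a^k\|^2+\langle a^k,\xi^k\rangle+\beta\|b^k\|^2+\langle b^k,\eta^k\rangle-t\beta\langle Qa^k,b^k\rangle,\\
t_{2,k}&:=\|d^k\|^2+\|v^k-Qy^k+q\|^2.
\end{aligned}$$

With $\gamma_k:=\theta t_{1,k}/t_{2,k}$, set

$$x^{k+1}=x^k-\gamma_kd^k,\qquad u^{k+1}=u^k-\gamma_k(v^k-Qy^k+q).$$

**Remark 3.1** In [1], $v^k$ is written as $Qz^k-q$, so that $b^k=Q(x^k-z^k)$. Only $Qz^k=v^k+q$ is ever used, so we need not assume that such a $z^k$ exists. If $t_{2,k}=0$, the direction of the update is zero, and we put $\gamma_k:=0$.

It helps to describe the output of Step 1 as a perturbation of the two inclusions that define $Z$.

**Definition 3.1** A quadruple $s=(a,b,f,g)\in\mathcal H\times\mathcal G\times\mathcal H\times\mathcal G$ is a *residual at* $w=(x,u)$ if

$$f-C(x)-Q^*u\in A(x-a),\qquad u+g\in B(Qx-q-b). \tag{3}$$

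A quadruple is *admissible* if

$$\|f-\alpha a\|\le\sigma_1\|a\|,\qquad \|g-\beta(b-tQa)\|\le\sigma_2\|b\|. \tag{4}$$

Thus $w\in Z$ if and only if $0$ is a residual at $w$. On quadruples, define a nonzero bounded linear map $D$ and a continuous quadratic form $\tau$ by

$$Ds:=(f+Q^*g,\ Qa-b),\qquad \tau(s):=\langle a,f\rangle+\langle b,g\rangle-\frac1{4c}\|a\|^2.$$

In Algorithm 3.1 we have $Q\hat y^k-q-v^k=b^k-tQa^k$ and $v^k-Qy^k+q=Qa^k-b^k$. Hence Step 1 says exactly that

$$s^k:=\big(a^k,\ b^k,\ \alpha a^k+\xi^k,\ \beta(b^k-tQa^k)+\eta^k\big)$$

is an admissible residual at $w^k:=(x^k,u^k)$. Moreover $t_{1,k}=\tau(s^k)$ and $t_{2,k}=\|Ds^k\|^2$, so Step 2 reads

$$w^{k+1}=w^k-\gamma_kDs^k,\qquad \gamma_k=\theta\,\frac{\tau(s^k)}{\|Ds^k\|^2}\quad\text{if }Ds^k\ne0. \tag{5}$$

**Remark 3.2** By Lemma 2.1, applied first to $A$ and then to $B$, Step 1 can be carried out with zero errors from any point. So *every* $w\in\mathcal H\times\mathcal G$ has an admissible residual.

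## 4 Convergence

The first lemma uses the monotonicity assumptions, and the second uses condition (2).

**Lemma 4.1** *If $s_i$ is a residual at $w_i=(x_i,u_i)$ for $i=1,2$, then*

$$\langle w_1-w_2,\ D(s_1-s_2)\rangle\ge\tau(s_1-s_2).$$

*Proof* Write $w_1-w_2=(x,u)$, $s_1-s_2=(a,b,f,g)$ and $h=C(x_1)-C(x_2)$. By (3) and the monotonicity of $A$ and $B$,

$$\begin{aligned}
0&\le\langle x-a,\ f-h-Q^*u\rangle+\langle Qx-b,\ u+g\rangle\\
&=\langle x,f+Q^*g\rangle+\langle u,Qa-b\rangle-\langle a,f\rangle-\langle b,g\rangle+\langle a-x,h\rangle.
\end{aligned}$$

By cocoercivity, the last term is at most $\|a\|\|h\|-c\|h\|^2\le\|a\|^2/(4c)$. □

**Lemma 4.2** *Under (2), there is $\mu>0$ such that $\tau(s)\ge\mu\|s\|^2$ for every admissible $s$.*

*Proof* By (4) and the Cauchy–Schwarz inequality,

$$\tau(s)\ge\alpha'\|a\|^2-|t|\beta\|Q\|\,\|a\|\|b\|+\beta'\|b\|^2.$$

Condition (2) says that this quadratic form in the two real variables $\|a\|,\|b\|$ is positive definite. It is therefore at least $m(\|a\|^2+\|b\|^2)$, where $m>0$ is its least eigenvalue.

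Also by (4), $\|f\|\le(\alpha+\sigma_1)\|a\|$ and $\|g\|\le|t|\beta\|Q\|\|a\|+(\beta+\sigma_2)\|b\|$. So $\|s\|^2\le M(\|a\|^2+\|b\|^2)$ with $M:=1+(\alpha+\sigma_1)^2+(\beta+\sigma_2)^2+t^2\beta^2\|Q\|^2$. Take $\mu=m/M$. □

**Theorem 4.1** *Suppose that (1) has a solution. Let $\{(x^k,u^k)\}$ be generated by Algorithm 3.1, with parameters satisfying (2). Then $\{(x^k,u^k)\}$ converges weakly to a point of $Z$. In particular, $\{x^k\}$ converges weakly to a solution of (1).*

*Proof* **Comparison with a solution.** Let $w^*$ be any point of the nonempty set $Z$. Since $0$ is a residual at $w^*$, the two lemmas give

$$\langle w^k-w^*,Ds^k\rangle\ge\tau(s^k)\ge\mu\|s^k\|^2.$$

If $s^k\neq0$, it follows that $Ds^k\ne0$ and $\gamma_k>0$. Expanding the square with (5), we obtain

$$\|w^k-w^*\|^2-\|w^{k+1}-w^*\|^2\ \ge\ \theta(2-\theta)\frac{\tau(s^k)^2}{\|Ds^k\|^2}\ \ge\ \frac{\theta(2-\theta)\mu^2}{\|D\|^2}\,\|s^k\|^2. \tag{6}$$

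If $s^k=0$, both outer members of (6) vanish. Hence $\{\|w^k-w^*\|\}$ is nonincreasing and converges, $\{w^k\}$ is bounded, and $s^k\to0$ in norm.

**Comparison with a cluster point.** Let $w^{k_j}\rightharpoonup\bar w$, and let $\bar s$ be an admissible residual at $\bar w$ (Remark 3.2). By Lemma 4.1,

$$\langle w^{k_j}-\bar w,\ D(s^{k_j}-\bar s)\rangle\ge\tau(s^{k_j}-\bar s). \tag{7}$$

The left side tends to $0$, since its first factor tends weakly to $0$ and its second converges in norm. The right side tends to $\tau(-\bar s)=\tau(\bar s)\ge\mu\|\bar s\|^2$. Thus $\bar s=0$, and so $\bar w\in Z$.

**Uniqueness.** Let $\bar w$ and $\tilde w$ be weak cluster points. Both lie in $Z$, so

$$2\langle w^k,\bar w-\tilde w\rangle=\|w^k-\tilde w\|^2-\|w^k-\bar w\|^2+\|\bar w\|^2-\|\tilde w\|^2$$

converges. Its limits along the two subsequences agree, which gives $\langle\bar w,\bar w-\tilde w\rangle=\langle\tilde w,\bar w-\tilde w\rangle$, that is, $\bar w=\tilde w$. The bounded sequence $\{w^k\}$ therefore converges weakly to a point of $Z$. □

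**Remark 4.1** Dong mentions iteration-dependent parameters in [1, Remark 3.2]. The proof covers them when $(\alpha,\beta,t,\theta,\sigma_1,\sigma_2)$ stays in a compact subset of the region allowed by Step 0. Indeed, $D$, $\tau$ and Lemma 4.1 do not involve these parameters, while $\mu$ and $\theta(2-\theta)$ are positive continuous functions of them. At $\bar w$, any one allowed choice may be used.

**Remark 4.2** The case $\sigma_1=\sigma_2=0$ explains why one inequality suffices. Each $w$ then has a unique admissible residual $s(w)$, and differences of admissible quadruples are admissible. For $F(w):=Ds(w)$, the two lemmas yield

$$\langle w-w',F(w)-F(w')\rangle\ge\mu\|s(w)-s(w')\|^2\ge\frac{\mu}{\|D\|^2}\|F(w)-F(w')\|^2.$$

So the error-free method is a forward iteration $w^{k+1}=w^k-\gamma_kF(w^k)$ for a single cocoercive map.

## 5 Relations to existing proofs

### 5.1 Dong's proof

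When $w_2\in Z$ and $s_2=0$, Lemma 4.1 reduces to [1, Lemma 4.3], and our bound on the term involving $C$ is the one used there and in [6]. Lemma 4.2 plays the role of [1, Lemma 4.2], which Dong traces to [2]. Estimate (6) is the usual one for relaxed projections [2, 3]. We claim no novelty for these parts.

The saving lies in the treatment of cluster points. For this, [1] needs:

1. maximal monotonicity of $A+C$ and of a primal-dual operator $T$, by Rockafellar's sum theorem [11];
2. a sequence of points in the graph of $T$, constructed from the iterates;
3. strong convergence of the values of $T$ at those points, using the Lipschitz continuity of $C$ to exchange $C(x^k)$ for $C(y^k)$;
4. weak convergence of the points themselves along a subsequence;
5. weak-strong closedness of the graph of $T$.

All five are replaced by (7), a second use of a lemma that is needed anyway. The proof above also requires no separate lower bound on $\gamma_k$, and it includes the uniqueness argument. Both of these are left to the reader in [1].

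### 5.2 General frameworks

The closest general results we know are those of Giselsson [6, Sect. 5], Combettes [8, Theorem 4.12], and Marcavillaca and Roldán [9, Theorem 3.5]. The last of these allows relative errors. They concern the sum of one maximal monotone operator and one cocoercive operator. To use them for (1), one must first pass to a primal-dual operator, prove that it is maximal monotone, and match the hypotheses on steps and errors. The proofs in [6, 9] then identify cluster points through the sum theorem and graph closedness [12, Corollary 25.5 and Proposition 20.38], following the pattern listed above.

These frameworks cover nonlinear kernels and many other algorithms. Our comparison concerns only the proof of Theorem 4.1.

Another route, noted in [1, Remark 4.1], is the limit result [5, Proposition 2.4] for two maximal monotone operators. Applying it to $A+C$ and $B$ again requires the maximality of $A+C$ and the exchange of $C(x^k)$ for $C(y^k)$, in addition to the proof of that proposition.

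### 5.3 Antecedents of the argument

Evaluating a map at a weak cluster point and comparing it with its values along the sequence is the classical way to prove Browder's demiclosedness principle for nonexpansive maps in Hilbert spaces; see [13] and [12, Chapter 4]. Inequality (7) carries this idea over to inexact steps, which need not come from a single-valued map. The uniqueness argument is Opial's [13].

Inequalities comparing two consecutive steps of a splitting method have been used to obtain convergence rates, for example in [14]. Remark 4.2 is an analogue of the cocoercivity of the Yosida approximation. A forward-iteration view of proximal methods with self-adjoint preconditioners is developed in [15].

## 6 Conclusions

We have proved Dong's weak convergence theorem under its original assumptions, including relative errors, every $t\in\mathbb R$ and $\theta\in(0,2)$, and the whole range (2) of scaling factors. Beyond basic Hilbert space facts and the existence of resolvents, the proof uses one comparison inequality, applied twice, and the positivity of a quadratic form in two real variables.
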